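# An Asymptotically Optimal Black-Box Reduction from Minimum to Sum of Discounted Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a grid, the minimum discounted reward formulation of reachability is a discounted game with an obstacle. We ask how many ordinary sum of discounted rewards problems must be solved to find its value within $\epsilon$. These problems share its dynamics, and their rewards and termination probabilities may be chosen node by node. Let $T=1/(1-\gamma)$ tend to infinity, where $\gamma$ is the discount factor, and let $\epsilon\le T^{-c}$ for a fixed $c>0$. We give a monotone iteration that, on any grid, needs at most
$$(2+o(1))\,\frac{\log T}{(\log\log T)^2}\,\log\frac1\epsilon$$
exact solves. For deterministic methods that see the dynamics only through the solver, this order is necessary in the worst case over finite games, even with no disturbance. With two players the constant $2$ is also necessary, provided $\log(1/\epsilon)/\log T\to\infty$.

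## I. Introduction

Hamilton-Jacobi reachability determines the states from which a disturbance can force a system into a target set, by scoring each trajectory with the smallest distance to the target that it attains [1]. Akametalu, Ghosh, Fisac and Tomlin [2] discounted this score. Their *minimum discounted reward* (MDR) problem has a contractive backup operator, and related operators are used in safe reinforcement learning [3]. Their aim was to give reachability the solution methods available for the *sum of discounted rewards* (SDR) problem, and they adapted several of those methods individually.

This suggests a quantitative question. Suppose that a solver for SDR problems with the given dynamics is already available. *How many calls to it does one MDR problem cost?* The dependence on the discount factor $\gamma$ matters most, because fine grids and tight approximations of the reachable set both make the effective horizon $T=1/(1-\gamma)$ large.

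The known counts are polynomial in $T$ or in the number of grid nodes $n_G$. Value iteration needs up to order $T\log(1/\epsilon)$ backups. For Howard's algorithm on linear obstacle problems, Bokanowski, Maroso and Zidani [4] bound the number of iterations linearly in $n_G$. Penalty methods cover obstacle problems with a control, and their Newton-type solvers converge fast locally [5], [6]. A recent treatment of games with control, stopping and state-dependent discounting computes the value by successive approximation [7]. More is known for symmetric linear operators: there is a nearly linear time algorithm for graph Laplacians [8], and $\tilde O(n_G^{1/3})$ linear solves suffice for symmetric M-matrices [9]. The MDR backup is neither symmetric nor linear. We know of no published polylogarithmic count for it, and of no lower bound that applies to all methods.

Write
$$\psi(T)=\frac{\log T}{(\log\log T)^2}.$$
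For large $T$ and $\epsilon\le T^{-c}$, we show that the answer is $\Theta_c(\psi(T)\log(1/\epsilon))$ exact solves, with one player or two. For two players it is $(2+o(1))\psi(T)\log(1/\epsilon)$ when $\log(1/\epsilon)/\log T\to\infty$. The size of the grid can therefore be removed from the count, but the discount factor cannot. The lower bounds concern deterministic methods that learn the dynamics only from the solver. They are worst-case bounds over all finite games.

Some of the ingredients are classical. Our update is a primal-dual affine scaling step [10] in which the distances to the obstacle are replaced by one common length. That length shrinks geometrically, as in $\epsilon$-scaling [11]. The lower bounds use resisting oracles in the manner of Nemirovski and Yudin [12], and the two-player construction uses a one-sided form of McShane's extension formula [13].

Section II recalls the discrete MDR problem and defines the count. Section III gives the iteration and its rate. Section IV proves the lower bounds, and Section V lists what remains open. Logarithms are natural. Inequalities, minima and maxima of vectors are taken entrywise, and a scalar added to a vector is added to each entry.

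## II. Background

### A. The Discounted Backup on a Grid

In [2] the target is the sub-zero level set of a function $l$ with $|l|\le L$, and the obstacle is $h=l-L$. We choose units so that $2L=1$. The grid values of the obstacle then form a vector $h\in[-1,0]^{n_G}$.

A semi-Lagrangian step from node $i$, under control $u$ and disturbance $d$, gives a probability vector $\phi_i^{u,d}$ of interpolation weights. The action sets are finite. Define
$$\Pi[A]_i=\gamma\max_u\min_d\ \phi_i^{u,d}\cdot A,\qquad B[A]=\min\{h,\Pi[A]\},\tag{1}$$
where $\gamma=\exp(-\lambda\Delta t)$ for discount rate $\lambda$ and time step $\Delta t$. The MDR value $U\in[-1,0]^{n_G}$ is the fixed point of $B$, and its sublevel sets approximate the reachable set.

By a *game* we mean any finite family of probability vectors $\phi_i^{u,d}$. It has *one player* if there is no disturbance.

### B. Monotone Contractions

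The operator $\Pi$ is monotone, and $\Pi[A+t]=\Pi[A]+\gamma t$ for scalar $t$. We repeatedly use the *comparison principle*: if $\mathcal M$ is a monotone contraction with fixed point $A^*$, then $\mathcal M[A]\ge A$ implies $A^*\ge A$, and $\mathcal M[A]\le A$ implies $A^*\le A$. Both statements follow by iterating $\mathcal M$.

### C. What to Count?

**Definition 1.** An *SDR solve* takes $r\in\mathbb R^{n_G}$ and $s\in[0,1]^{n_G}$, and returns $A$ and $\Pi[A]$, where $A$ is the unique solution of
$$A_i=r_i+s_i\,\Pi[A]_i,\qquad i=1,\dots,n_G.\tag{2}$$

This is the SDR game with the original dynamics, in which node $i$ pays $r_i$ and ends the play with probability $1-s_i$. Taking $s=0$ performs a single backup. Taking $s\in\{0,1\}^{n_G}$ evaluates a fixed stopping set, and intermediate values give the subproblems of penalty methods.

**Definition 2.** $Q_2(\gamma,\epsilon)$ is the least $q$ such that some deterministic method finds $U$ within $\epsilon$ in the infinity norm using at most $q$ SDR solves, for every $n_G$, every $h$ and every game. The method knows $n_G$, $h$, $\gamma$ and $\epsilon$. It chooses its solves adaptively and computes freely between them, but has no other access to the game. $Q_1(\gamma,\epsilon)$ is defined in the same way for one-player games.

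Clearly $Q_1\le Q_2$.

## III. Minimum of Discounted Rewards from Sums

### A. Where to Stop?

One would expect to stop the play near the obstacle and let it continue everywhere else. The iteration below also stops it far from the obstacle, with a probability that grows with the Bellman residual. This keeps every iterate below $U$.

Fix an integer $b\ge21$ such that
$$b^{\,p}\ge T^2,\qquad\text{where }p=\lfloor b(\log b-2)\rfloor.\tag{3}$$
The least such $b$ is $(2+o(1))\psi(T)$ as $T\to\infty$. The choice $b=21$ works for every $T\le10^{13}$.

Put $\Delta_k=e^{-k/b}$ and start from $U^0=-1$, for which $\Pi[U^0]=-\gamma$. Write $m^k=\Pi[U^k]-U^k$ for the residual. Node $i$ is *near* at step $k$ if $h_i-U_i^k\le\Delta_k$, and *far* otherwise. Define $U^{k+1}$ by
$$U_i^{k+1}=\begin{cases}B[U^k]_i,& i\text{ near},\\[4pt] \dfrac{m_i^k\,U_i^k+\Delta_k\,\Pi[U^{k+1}]_i}{m_i^k+\Delta_k},& i\text{ far}.\end{cases}\tag{4}$$
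As long as $m^k\ge0$, this is one SDR solve.

**Lemma 1.** For every $k$ we have $m^k\ge0$ and $U^k\le U^{k+1}\le\min\{U,\,U^k+\Delta_k\}$. At a far node,
$$m_i^{k+1}=m_i^k\,\frac{U_i^{k+1}-U_i^k}{\Delta_k}.\tag{5}$$
At a near node, either $U_i^{k+1}=h_i$ or $m_i^{k+1}\le\Delta_k$.

*Proof.* Assume $U^k\le h$ and $m^k\ge0$, as holds for $k=0$. Let $\mathcal M$ be the right side of (4) as a function of $U^{k+1}$. Then $\mathcal M[U^k]\ge U^k$.

At a near node, $\mathcal M[U^k+\Delta_k]_i\le h_i\le U_i^k+\Delta_k$. At a far node,
$$\mathcal M[U^k+\Delta_k]_i=U_i^k+\Delta_k\frac{m_i^k+\gamma\Delta_k}{m_i^k+\Delta_k}\le U_i^k+\Delta_k .$$
Comparison gives $U^k\le U^{k+1}\le U^k+\Delta_k$, and hence $U^{k+1}\le h$ at both kinds of node.

Rearranging (4) gives (5), so $m_i^{k+1}\ge0$ at far nodes. At a near node, $\Pi[U^{k+1}]_i\ge\Pi[U^k]_i\ge U_i^{k+1}$. If such a node has $U_i^{k+1}<h_i$, then $m_i^{k+1}=\Pi[U^{k+1}]_i-\Pi[U^k]_i\le\Delta_k$. Finally, $B[U^{k+1}]\ge U^{k+1}$ gives $U^{k+1}\le U$. ∎

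Since $U^k\le U$, every sublevel set of $U^k$ contains the corresponding sublevel set of $U$. An over-approximation of the reachable set therefore remains valid if the iteration is stopped early.

### B. Rate of Convergence

By (5), a far node retains its residual only by rising. Its total rise is limited, so the inequality of arithmetic and geometric means forces the residual down.

**Theorem 1.** For every game, every $h\in[-1,0]^{n_G}$ and every $b\ge21$ satisfying (3), the iterates (4) obey
$$0\le U-U^k\le b\,e^{-k/b}.$$
In particular, $Q_2(\gamma,\epsilon)\le\lceil b\log(b/\epsilon)\rceil$ for $0<\epsilon<1$.

*Proof.* We have $p\ge b$ and $(p+1)/b\le\log b-1$. Put $\varepsilon_k=e^{-(k-p-1)/b}$, which is at most $be^{-k/b}$. We prove two statements by induction on $k$:

1. If $k\ge p$ and node $i$ is far at steps $k-p,\dots,k-1$, then $m_i^k\le\varepsilon_k/T$.
2. $U-U^k\le\varepsilon_k$.

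For the first, let $a\le k-p$ be the first step of the run of consecutive far steps that ends at $k-1$. By Lemma 1, $m_i$ does not increase during this run.

Suppose $a>k-p-b$. Both $h_i-U_i^a$ and $m_i^a$ are at most $\Delta_{a-1}$. This is clear if $a=0$. Otherwise it follows from Lemma 1, since the node was near at step $a-1$ and $U_i^a<h_i$. The next $p$ increments of the node thus sum to at most $\Delta_{a-1}$, and (5) gives
$$m_i^k\le\Delta_{a-1}\,p^{-p}e^{p(p+1)/(2b)}\le\Delta_{a-1}\,b^{-p/2}e^{-p/2}\le\frac{\Delta_{a-1}}{eT}\le\frac{\varepsilon_k}{T}.$$

Suppose instead that $a\le k-p-b$. Both statements apply at time $k-b$, so the last $b$ increments sum to at most $\varepsilon_{k-b}$. Since $\varepsilon_{k-b}/\Delta_{k-1}=e^{1+p/b}\le b/e$,
$$m_i^k\le\frac{\varepsilon_{k-b}}{T}\Big(\frac{\varepsilon_{k-b}}{b\,\Delta_{k-1}}\Big)^{b}\le\frac{e^{1-b}\varepsilon_k}{T}\le\frac{\varepsilon_k}{T}.$$

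The second statement is trivial for $k\le p+1$. For larger $k$, a node that was near in one of the last $p$ steps has $h_i\le U_i^k+\varepsilon_k$. Every other node has
$$\Pi[U^k+\varepsilon_k]_i=U_i^k+m_i^k+\gamma\varepsilon_k\le U_i^k+\varepsilon_k$$
by the first statement. Hence $B[U^k+\varepsilon_k]\le U^k+\varepsilon_k$, and comparison completes the induction. ∎

## IV. Limits on Improving Convergence

To prove a lower bound, we answer the solves of a method so that two games with well separated values fit all the answers.

### A. A Reduced Problem

It is convenient to allow constant terms in the backup. Fix $\kappa\in[1/2,\gamma)$. A *reduced operator* $F(v;\omega)$ on $\mathbb R^N$ has entries that are finite minima of finite maxima of forms
$$\kappa\,\phi\cdot v+\omega\beta,$$
where $\phi$ is a probability vector and $|\beta|\le4$. Its *solution* is the fixed point $v^*=\min\{0,F(v^*;1)\}$.

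A *query* consists of $\omega\in\{0,1\}$ and affine maps $g_i:\mathbb R\to\mathbb R$ with slopes in $[0,1]$. Its answer is the fixed point $v=g(F(v;\omega))$, together with $F(v;\omega)$.

**Lemma 2.** Let $\alpha=(\gamma-\kappa)/8$ and $h_0=-4\alpha/(1-\kappa)$. Each reduced operator yields a game on $N+2$ nodes whose MDR value on the first $N$ nodes is $h_0+\alpha v^*$. The obstacle does not depend on $F$, and each SDR solve can be answered from one query by a rule that does not depend on $F$. If $F$ uses no minima, the game has one player.

*Proof.* Add two absorbing nodes $\top$ and $\bot$, with obstacles $0$ and $-1$. Give every other node the obstacle $h_0\in[-1/2,0]$. Put $W=\max\{A_\top,A_\bot\}-A_\bot$, and replace each form of $F$ by
$$\kappa\,\phi\cdot A+(\gamma-\kappa)\Big(A_\bot+\frac{4+\beta}{8}\,W\Big).$$
This is $\gamma$ times the larger of two averages of the entries of $A$. A finite minimum of maxima is also a maximum of minima, and action sets can be equalized by repetition. We therefore obtain an operator of the form (1).

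On the first $N$ nodes,
$$\Pi[A]=(\gamma-\kappa)(A_\bot+W/2)+F(A;\alpha W).$$
The MDR value has $U_\top=0$ and $U_\bot=-1$. Substituting $U=h_0+\alpha v$ on the other nodes turns $U=B[U]$ into $v=\min\{0,F(v;1)\}$.

In (2), the numbers $A_\bot$ and $W$ depend only on $r$ and $s$. If $W>0$, the remaining equations are a query for $v=A/(\alpha W)$ with $\omega=1$. If $W=0$, they are a query for $v=A$ with $\omega=0$. ∎

### B. One Player

The adversary holds in reserve an action that would carry a node up to the obstacle. After each query that action must wait longer in place before moving. Discounting makes it useless only when the waiting time reaches order $T$.

**Lemma 3.** Let $p$ and $S$ be positive integers with $(12p^2)^{-p}\ge2(1-\kappa)$. Any $q=Sp$ adaptive queries can be answered so that two reduced operators without minima fit all the answers, while their solutions differ by at least $\frac12(4p)^{-S}$.

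*Proof.* **Nodes and actions.** There is a root $o_0$, with $F_{o_0}=\kappa v_{o_0}$, and there are layers $a=1,\dots,S$ of $q+1$ nodes each. Put $\sigma_a=(4p)^{-a}$. For a node $i$ of layer $a$, set
$$F_i=\kappa H_i-(1-\kappa)\omega\sigma_a,$$
where $H_i$ is the maximum of a list of *actions* $\phi\cdot v+\omega\beta$ with $|\beta|\le1$. Initially the list holds only the self-loop $v_i$.

We add actions as the queries arrive. An action is *admissible* if, at every earlier query, its value is at most the value of $H_i$ recorded there. Adding such an action preserves all earlier answers.

Nodes begin *live* and are later *locked*. A locked node has a *label* $\hat v_i\le0$ and receives no more actions. The root is locked from the start, with label $0$.

The actions of $i$ will involve only $i$ and nodes locked before $i$. A query can thus be solved one node at a time, from scalar equations $v_i=\tilde g_i(H_i)$ in which $\tilde g_i$ is affine with slope in $[0,\kappa]$. For such an equation,
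$$v_i\le x\iff\tilde g_i(f(x))\le x\ \text{ for every action }f\text{ of }i,\tag{6}$$
where $f(x)$ is the value of $f$ with $x$ in place of $v_i$.

**Invariants.** Divide the queries into $S$ rounds of $p$. In round $a$, the layers below $a$ are locked, layer $a$ is *active*, and the higher layers are *waiting*. Let $\eta=1/(12p^2)$. After $j$ queries of its own round, a layer with scale $\sigma$ has the parameters
$$\theta_j=\eta^j,\qquad c_j=(p+1-j)\sigma,\qquad\zeta_j=-\sigma+\frac{j\sigma}{4p}.$$
We call $\zeta_j$ its *level*. A waiting layer has level $-\sigma$.

Each query locks one node $\ell$ in every active or waiting layer $a$. Its label is at least the level of that layer before the query. We record $E_a=v_\ell-\omega\hat v_\ell$ with that query.

For any past query, let $M_a$ be the largest value there among the nodes of layer $a$ that are live now. The following will hold at every past query, for every live node $i$ of layer $a$, with the present parameters:
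$$M_a\le E_a+\omega\zeta,\quad\text{where }\zeta\text{ is the level};\tag{7}$$
$$H_i\ge\max\{M_a,\ E_{a-1}-\omega\sigma_a\},\quad\text{if the layer is waiting};\tag{8}$$
$$H_i\ge(1-\theta_j)v_i+\theta_j\max\{M_a,\ v_{o_{a-1}}+\omega c_j\},\quad\text{if it is active}.\tag{9}$$
Here $o_{a-1}$ is the root or a node selected at the end of the preceding round. Locking nodes and increasing $j$ preserve these inequalities at old queries. For (9) this uses $M_a\ge v_i$. Within a round we therefore need to check them only at each new query.

**The active layer.** Write $\sigma=\sigma_a$ and $C=v_{o_{a-1}}+\omega c_j$. Call the action $(1-\theta_j)v_i+\theta_jX$ the *pull toward* $X$.

For each live $i$, let $x_i$ be its value at the new query with its present actions. Let $x_i'$ be the value it would have if the pull toward $C$ were added. Choose a live node $\ell$ attaining
$$E=\max_{i\text{ live}}\max\{x_i-\omega\zeta_j,\ x_i'\}.$$
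If $E=x_\ell-\omega\zeta_j$, lock $\ell$ with label $\zeta_j$. Otherwise give it the pull toward $C$, which is admissible by (9), and lock it with label $0$. In both cases $E_a=E$.

Consider the form $R=v_\ell+\omega(\zeta_j-\hat v_\ell)$. It never exceeds $v_\ell$, and its value at the new query is $E+\omega\zeta_j$. Set $\eta'=\eta$ if $C\ge E$ at the new query, and $\eta'=0$ otherwise. Give every remaining live node the pull toward
$$X=(1-\eta')R+\eta'C.$$
This is admissible by (9), because $\ell$ was live at all earlier queries.

Now evaluate at the new query. Since $x_i\le R$ and $x_i'\le E$, (6) applied to the self-loop and to the pull toward $C$ gives
$$\tilde g_i(R)\le R,\qquad\tilde g_i\big((1-\theta_j)E+\theta_jC\big)\le E.$$
Let $\bar x=(1-\eta')R+\eta'E$. Averaging these inequalities gives $\tilde g_i((1-\theta_j)\bar x+\theta_jX)\le\bar x$. Also $\bar x\ge R\ge x_i$. By (6), every live node has
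$$v_i\le\bar x=E+(1-\eta')\omega\zeta_j\le E+\omega\zeta_{j+1},$$
which is (7).

We have $H_i\ge v_i+\theta_j(X-v_i)$, so (9) for $j+1$ follows once we show
$$X-v_i\ge\eta\big(\max\{M_a,\ C-\omega\sigma\}-v_i\big).$$
If $C<E$, then $X=\bar x=R\ge\max\{M_a,C-\omega\sigma\}$, which suffices. If $C\ge E$, then $X-v_i=(\bar x-v_i)+\eta(C-E)$ with both terms nonnegative. The claim then follows from $\bar x\ge M_a$ and $\bar x\ge E-\omega\sigma$.

**The waiting layers.** Treat these in increasing order. Let $\ell'$ be the node just locked in layer $a-1$. Give each live node of layer $a$ the action $v_{\ell'}-\omega\hat v_{\ell'}-\omega\sigma_a$. It is admissible by (7) and (8), as they stood before this query.

Solve the scalar equations, and lock the highest live node $\ell$ with label $-\sigma_a$. Give the other live nodes the action $v_\ell$, which is admissible by (8). At $x=v_\ell$ this action agrees with the self-loop, so by (6) their values remain at most $v_\ell$. This establishes (7) and (8) at the new query.

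**The end of round $a$.** A live node $o_a$ remains in layer $a$. Give it the action
$$(1-\theta_p)v_{o_a}+\theta_p(v_{o_{a-1}}+\omega\sigma_a),\tag{10}$$
which is admissible by (9), and lock it with label $0$. Lock the other live nodes of the layer with label $\zeta_p=-\frac34\sigma_a$.

If $a<S$, then $\frac34\sigma_a=3p\,\sigma_{a+1}$, and (7) shows that at every past query
$$v_{o_a}+\omega(p+1)\sigma_{a+1}\le E_a-\omega\sigma_{a+1}.$$
Thus (8) for layer $a+1$ implies (9) with $j=0$, and the next round can begin.

**The two operators.** The first operator contains all the actions constructed. We show that $v^*_{o_a}=0$ for every $a$. This is clear for the root. Suppose $v^*_{o_{a-1}}=0$ and $v^*_{o_a}=x<0$. Then (10) and $\kappa\theta_p\ge1-\kappa$ give
$$x=F_{o_a}(v^*;1)\ge\kappa(1-\theta_p)x>x,$$
a contradiction.

The second operator omits (10) for $a=S$, and we label $o_S$ with $-\frac34\sigma_S$ instead. Evaluate the actions of a negatively labelled node $i$ of layer $a$ at $v=\hat v$ and $\omega=1$. The actions received while waiting have value $-\sigma_a\le\hat v_i$. A pull received with parameter $j$ has
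$$X=(1-\eta')\zeta_j+\eta'c_j\le\zeta_j+\eta(p+2)\sigma_a\le\zeta_{j+1}\le\hat v_i.$$
Hence $H_i\le\hat v_i$, and so $F_i(\hat v;1)\le\hat v_i$. Comparison gives $v^*\le\hat v$, and in particular $v^*_{o_S}\le-\frac34\sigma_S$. ∎

### C. Two Players

With a disturbance, the adversary can work on many scales at once. A single query turns out to make progress only on a limited band of scales. Adding up over the scales gives the sharp constant.

**Lemma 4.** Let $p$ and $S$ be positive integers with $24p^2(1-\kappa)<1$, and put
$$K=\log\frac1{24p^2(1-\kappa)},\qquad J=\frac{p\,(1+\log4p)^2}{2K},\qquad\Lambda=J+\log(12p)+2.$$
Any $q=Sp$ adaptive queries can be answered so that two reduced operators fit all the answers, while their solutions differ by at least $\frac12e^{-S\Lambda}$.

*Proof.* Write $[v]=\max_iv_i$ and $\varphi(z)=\min\{z,0\}$. We build a record of pairs of vectors $(y^k,z^k)$ and set
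$$F^j(v)=\min_{0\le k\le j}\big(z^k+\kappa[v-y^k]\big),\qquad\zeta^j=\max_{0\le k\le j}z^k.$$
The forms of $F^j_i$ are $\kappa v_\ell+\omega(z_i^k-\kappa y_\ell^k)$. For $\omega=0$ the operator is $\kappa[v]$, whatever the record. Such queries carry no information, so we assume $\omega=1$ throughout.

**Nodes.** For each integer $\nu\in[0,S\Lambda]$ there are $(q+1)^2$ nodes of *type* $\nu$. They have $y_i^0=-2$ and $z_i^0=-e^{-\nu}$.

Each node has an *allowance* $w_i^j$ for query $j$. For type $0$ it is always zero. For a type $\nu\in(a\Lambda,(a+1)\Lambda]$, with $0\le a<S$, it is
$$w_i^j=\begin{cases}0,&j\le ap,\\ e^{-\nu}/(2p),&ap<j\le(a+1)p,\\ \infty,&j>(a+1)p.\end{cases}$$
Initially no node is locked.

**Answering query $j$.** Write $\zeta=\zeta^{j-1}$ and $g^\tau(z)=g(z+\kappa\tau)-\tau$ for real $\tau$. Set the ceiling $c_i$ equal to $\zeta_i$ at locked nodes and to $\infty$ elsewhere. Let $\bar z(\tau)$ be the fixed point of the monotone contraction
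$$z\mapsto\min\{c,\ F^{j-1}(g^\tau(z))\}.\tag{11}$$
It is continuous and nonincreasing in $\tau$. Define
$$\Psi(\tau)=\max_i\ \max_{x\le\bar z_i(\tau)}\big(g_i^\tau(x)-\varphi(\max\{x,\zeta_i\})\big).$$
The inner maximum is attained between $\min\{\zeta_i,\bar z_i(\tau)\}$ and $\bar z_i(\tau)$, so $\Psi$ is continuous. It decreases at rate at least $1-\kappa$, so it has a zero. Fix this zero $\tau$ and a maximizing pair $(\ell,x^\circ)$, with $x^\circ$ in the interval just named.

Lower the ceiling at $\ell$ to $x^\circ$, and let $\hat z\le\bar z$ be the new fixed point of (11). The new map does not decrease the vector $\bar z-(\bar z_\ell-x^\circ)$, so comparison gives $\hat z_\ell=x^\circ$.

For each $k<j$, choose a node attaining $[g^\tau(\hat z)-y^k]$. These nodes and $\ell$ are *used* at query $j$. Set
$$z_i^j=\begin{cases}\hat z_i,&i\text{ used},\\ \min\{\hat z_i,\ \zeta_i+w_i^j\},&\text{otherwise},\end{cases}\qquad v^j=g^\tau(z^j),\qquad y^j=\max\{v^j,-2\}.$$
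Lock $\ell$, if it is not locked already. Answer with the point $v^j+\tau$ and the operator value $z^j+\kappa\tau$.

Let $f^j=F^{j-1}(v^j)$. The used nodes ensure that $[v^j-y^k]=[g^\tau(\hat z)-y^k]$ for $k<j$. Hence $f^j=F^{j-1}(g^\tau(\hat z))$, and $\hat z_i=f_i^j$ at unlocked nodes. We obtain
$$\min\{\zeta^{j-1},f^j\}\le z^j\le f^j.\tag{12}$$
At $\ell$, the lower bound follows from $x^\circ\ge\min\{\zeta_\ell,\bar z_\ell\}$ and $\bar z_\ell\ge\min\{\zeta_\ell,f^j_\ell\}$. Since $\Psi(\tau)=0$, we also have
$$g_i^\tau(x)\le\varphi(\max\{x,\zeta_i^{j-1}\})\quad\text{for all }x\le\hat z_i.\tag{13}$$

**Consistency.** By (13), $v^j\le\varphi(\zeta^j)$, with equality at the node $\ell$ of query $j$. The entry $\zeta_\ell$ never changes afterwards, and every $y^k$ is at most $\varphi(\zeta^q)$. Therefore, for $j\ge1$ and all $k$,
$$D_{jk}:=[v^j-y^k]\ge0,\qquad[y^j-y^k]=D_{jk},\qquad D_{jj}=0.$$

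We claim that $F^k(v^j)=z^j$ for all $k\ge j$. For $k=j$ this follows from (12). Assume it for $k-1$. By (12), each node has either $z_i^k\ge\zeta_i^{k-1}\ge z_i^j$, or
$$z_i^k=f_i^k=F^{k-1}(y^k)_i\ge F^{k-1}(v^j)_i-\kappa D_{jk}=z_i^j-\kappa D_{jk}.$$
In both cases the new pair does not lower the value at $v^j$. So $F^q$ fits every answer.

From (12) and $D_{jk}\ge0$ we get $z^j\ge z^0$ and $f^j\ge z^0$. The pair $k=0$ gives $z^j\le2$. Since $-2\le y^k\le0$, all constant terms lie in $[-4,4]$.

**The two operators.** The first is $F^q$. The second has the additional pair $(\varphi(\zeta^q),\zeta^q)$. It fits the same answers, because $[v^j-\varphi(\zeta^q)]=0$ and $\zeta^q\ge z^j$.

Monotonicity gives $F^q(\varphi(\zeta^q))\ge\max_{j\ge1}F^q(v^j)=\zeta^q$. Thus the second operator has solution $\varphi(\zeta^q)$, and the solution $v^*$ of the first satisfies $v^*\ge\varphi(\zeta^q)$.

Put $d_k=[v^*-y^k]\ge0$ and $\delta_j=\min_{k\le j}d_k$. Then $\delta_0\ge1$, and
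$$v_i^*=\varphi\big(\min_k(z_i^k+\kappa d_k)\big),\qquad d_k\le d_j+D_{jk}.\tag{14}$$
At most $q(q+3)/2$ nodes are ever used, so each type has a node that is never used. For such a node of type $0$, all $z_i^k$ equal $-1$. The two solutions differ there by $\min\{1,\kappa\delta_q\}$. It remains to prove $\delta_q\ge e^{-S\Lambda}$.

**The cost of one scale.** Let $j_0=ap$ and $j_1=(a+1)p$. Consider a type $\nu\in(a\Lambda,(a+1)\Lambda]$ whose scale $\sigma=e^{-\nu}$ satisfies
$$2\delta_{j_1}\le\sigma<\delta_{j_0}/(6p).\tag{15}$$
Write $\rho_j=\kappa\min_{k<j}D_{jk}$, which measures the size of step $j$. We show that
$$\sum_{\substack{j_0<j\le j_1\\ \rho_j<2\sigma}}\log\max\Big\{1,\frac{2p\rho_j}{\sigma}\Big\}\ \ge\ K.\tag{16}$$

Take a never-used node $i$ of this type. Put $w=\sigma/(2p)$ and $m_k=\max\{0,z_i^k-y_i^k\}$. For $k\le j_1$, the allowances give $-\sigma\le z_i^k\le\zeta_i^k\le-\sigma/2$. A *parent* of $j$ is an index $k<j$ with $f_i^j=z_i^k+\kappa D_{jk}$.

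For $j>j_1$ we have $z_i^j=f_i^j$, so passing to a parent does not increase $z_i^j+\kappa d_j$. The minimum in (14) is thus attained at some $k_0\le j_1$, and it is nonpositive by (15). Hence $z_i^{k_0}+\kappa d_{k_0}=v_i^*\le y_i^{k_0}+d_{k_0}$, and
$$d_{k_0}\le2\sigma,\qquad m_{k_0}\le2(1-\kappa)\sigma.\tag{17}$$

Now take $j\in(j_0,j_1]$ with parent $k$, and abbreviate $f=f_i^j$ and $\zeta=\zeta_i^{j-1}$. With the map $g_i^\tau$ of query $j$, the function
$$\mu(x)=x-\max\{g_i^\tau(x),-2\}$$
is concave, and $\mu(z_i^j)\le m_j$. Since $g_i^\tau(f)\le y_i^k+D_{jk}$, and $g_i^\tau(f)\le0$ by (13),
$$\mu(f)\ge z_i^k-y_i^k-(1-\kappa)D_{jk},\qquad\mu(f)\ge f.$$
If $f\le\zeta+w$, then $z_i^j=f$ and $m_j\ge\mu(f)$. Otherwise $z_i^j=\zeta+w$, and (13) gives $\mu(\zeta)\ge0$. Concavity then yields
$$m_j\ge\frac{w}{f-\zeta}\,\mu(f).$$

Call $j$ *long* if $f\ge\sigma$, and *short* otherwise. A long index has $m_j\ge wf/(f+\sigma)\ge w/2$. A short index has $\rho_j\le\kappa D_{jk}<2\sigma$. Since $f-\zeta\le\rho_j$, its parent satisfies
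$$d_k\le d_j+4\sigma,\qquad m_k\le\max\{1,\rho_j/w\}\,m_j+4(1-\kappa)\sigma.\tag{18}$$

Start at $k_0$ and pass to a parent for as long as the current index lies in $(j_0,j_1]$ and is short. After at most $p$ moves we reach an index $k$ with $d_k\le6p\sigma<\delta_{j_0}$. Therefore $k>j_0$, and so $k$ is long. By (17) and (18),
$$\frac{\sigma}{4p}\le m_k\le6p(1-\kappa)\sigma\prod_j\max\{1,\rho_j/w\},$$
where the product is over the short indices visited. This proves (16).

**Adding the scales.** Fix $j$ and let $\nu$ vary. The positive terms that $j$ contributes to (16) are below $\log4p$ and are spaced at least one apart. Their sum is at most $\frac12(1+\log4p)^2$. There are $p$ values of $j$, so at most $J$ types in $(a\Lambda,(a+1)\Lambda]$ satisfy (15).

Suppose $\delta_{j_0}\ge e^{-a\Lambda}$ and $\delta_{j_1}<e^{-(a+1)\Lambda}$. Then every integer in
$$\big(a\Lambda+\log6p,\ (a+1)\Lambda-\log2\big]$$
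satisfies (15). This interval has length $J+2$, a contradiction. Induction from $\delta_0\ge1$ gives $\delta_q\ge e^{-S\Lambda}$. ∎

### D. The Number of Solves

The preceding results combine into the main theorem.

**Theorem 2.** As $T=1/(1-\gamma)\to\infty$, uniformly for $0<\epsilon\le T^{-2}$,
$$\big(\tfrac12-o(1)\big)\,\psi(T)\log\frac1{T\epsilon}\ \le\ Q_1(\gamma,\epsilon)\ \le\ Q_2(\gamma,\epsilon),$$
$$(2-o(1))\,\psi(T)\log\frac1{T\epsilon}\ \le\ Q_2(\gamma,\epsilon)\ \le\ (2+o(1))\,\psi(T)\log\frac1\epsilon.$$
In particular, $Q_2=(2+o(1))\psi(T)\log(1/\epsilon)$ if also $\log(1/\epsilon)/\log T\to\infty$.

For each fixed $c>0$, the upper bound holds throughout $\epsilon\le T^{-c}$. In that range both $Q_1$ and $Q_2$ are $\Theta_c(\psi(T)\log(1/\epsilon))$ as $T\to\infty$.

*Proof.* The upper bound is Theorem 1 with the least admissible $b$, for which $\log b=o(\log T)$.

For the lower bounds take $\kappa=1-2/T$, so that $\alpha=1/(8T)$ in Lemma 2.

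In Lemma 3 take the largest admissible $p$, which is $(1+o(1))\log T/(2\log\log T)$, and write $\Lambda=\log4p$. Then $p/\Lambda=(\frac12+o(1))\psi(T)$.

In Lemma 4 take $p=\lceil\log T\rceil$. Then $\Lambda=(\frac12+o(1))(\log\log T)^2$ and $p/\Lambda=(2+o(1))\psi(T)$.

In either case, a method using at most $Sp$ solves receives the same answers from two games with the same obstacle, whose values differ by at least $\frac\alpha2e^{-S\Lambda}$. It errs by at least half that amount on one of them. It therefore fails whenever $e^{-S\Lambda}>32T\epsilon$. Taking the largest such $S$ shows that the number of solves is at least
$$\frac p\Lambda\Big(\log\frac1{T\epsilon}-\log32-\Lambda\Big).$$
Since $\Lambda=o(\log T)$ and $\log(1/(T\epsilon))\ge\log T$, both lower bounds follow.

For the last assertion we may assume $c\le2$. Repeat the argument with $T'=T^{c/2}$ and $\kappa=1-2/T'$. Then $\alpha\ge1/(8T')$, $\epsilon\le (T')^{-2}$ and $\log(1/(T'\epsilon))\ge\frac12\log(1/\epsilon)$. Also $\psi(T')=(c/2+o(1))\psi(T)$, which gives the stated order. ∎

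## V. Conclusions and Future Work

Any exact solver for SDR games with node-dependent termination gives a solver for the MDR problem through iteration (4). The number of calls does not depend on the number of nodes, and every iterate errs on the safe side. For $T\le10^{13}$, at most $\lceil21\log(21/\epsilon)\rceil$ calls are needed. In the accuracy ranges of Theorem 2, no deterministic black-box method improves the asymptotic order, and with two players none improves the constant.

Several questions remain. At high accuracy, the one-player constant is only located between $1/2$ and $2$. The adversaries are adaptive, so randomized methods are not covered. Their games are general finite games, and discretizations of a fixed smooth system may need fewer solves. The lower bounds also say nothing about methods that read the transition probabilities directly. Finally, the results are worst-case counts of exact solves, and the practical performance of (4) has yet to be tested.
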